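# Multi-stage Moving Target Defense: A Short Proof of the Detection Supremum in the DC Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-stage moving target defense (MMTD) tests for false data injection (FDI) under several settings of the line reactances. Wang *et al.* determined its maximum detection capability in the noiseless DC model, for a connected grid with one flow measurement per line and an attack vector that stays fixed across the stages. In particular, every nonzero attack can be detected exactly when the grid has no single-line cut and the adjustable lines contain a spanning tree. Their proof builds a cycle basis and computes the ranks of two block matrices. Under the same assumptions, this paper obtains the result from one identity for the angle differences across the lines. The argument covers necessity and sufficiency together, and identifies the minimum attack space for every topology and deployment. As a supplement, we show that a schedule reaching this minimum in the fewest stages can be found in polynomial time.**

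***Index Terms*—False data injection, moving target defense, D-FACTS, state estimation, spanning tree.**

## I. Introduction

An attacker who knows the measurement matrix of a power grid can corrupt its state estimate without triggering bad data detection (BDD) [1]. Moving target defense (MTD) responds by changing line reactances with distributed flexible AC transmission system (D-FACTS) devices. One change usually leaves some attacks undetected, so Wang *et al.* [2] proposed MMTD, which applies several changes in succession.

The main result of [2] has two parts. With a device on every line, MMTD can detect all attacks if and only if no single line disconnects the grid [2, Theorem 1]. In such a grid, a partial deployment suffices if and only if it contains a spanning tree [2, Theorem 2]. The best performance for other grids and deployments is given in [2, Corollaries 1–4]. The existing proof has two sources of complexity:

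1) **It passes through the cycle space.** The attack space is first rewritten as the kernel of a stack of weighted circuit basis matrices. Each sufficiency statement then requires its own block rank computation.

2) **It treats the cases separately.** The two theorems take four arguments. The formula for a general deployment is then stated as an extension, without a separate proof.

We avoid both by asking which extra angle differences would explain an attack after a reactance changes. Throughout, we use the setting of [2, Section IV]: a connected grid, noiseless DC flow measurements on all lines, and an attack that is fixed across the stages. Our contributions are the following:

- We determine the minimum attack space from a single identity (Theorem 1). The proof uses no cycle basis, composite matrix or block rank computation, and it relies on no result of [2].
- We recover both theorems and all four corollaries of [2] by counting connected components (Corollaries 1–3).
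- We determine the best detection capability for each number of stages, and thereby minimize the number of stages in polynomial time (Theorem 2 and Corollary 4). The short proof does not depend on this supplement.

Section II fixes the model and reviews earlier work. Section III shows the idea on a small grid. Section IV contains the proof and its consequences. Section V treats the number of stages, and Section VI concludes.

## II. Preliminaries

### A. FDI Attacks against State Estimation

The grid is a connected graph $(\mathcal V,\mathcal E)$ with $n+1$ buses and $m$ arbitrarily oriented lines. Parallel lines are allowed. A vector $\mathbf c\in\mathbb R^n$ assigns an angle to each bus, with angle $0$ at the reference bus. The incidence matrix $\mathbf A\in\mathbb R^{m\times n}$ gives the difference between the *from* and *to* ends of each line:

$$(\mathbf{Ac})_l=c_{l,f}-c_{l,t}.$$

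Let $\mathbf X=\operatorname{diag}(x_1,\dots,x_m)$ contain the reactances, which are nonzero. With one flow measurement per line, the DC measurement matrix is $\mathbf H=\mathbf X^{-1}\mathbf A$. In the absence of noise, an injected vector $\mathbf a\in\mathbb R^m$ passes BDD exactly when it lies in the column space $\operatorname{col}(\mathbf H)$. By the definition of $\mathbf H$,

$$\mathbf a\in\operatorname{col}(\mathbf H)\iff \mathbf{Xa}\in\operatorname{col}(\mathbf A).\tag{1}$$

We write $\mathbf e_l$ for the unit vector of line $l$. For a line set $\mathbb K$, we write $\kappa(\mathbb K)$ for the number of connected components of $(\mathcal V,\mathbb K)$, isolated buses included.

### B. Moving Target Defense

Let $\mathbb K_D$ be the set of lines with D-FACTS devices, and let $\mathbf X_0$ contain the initial reactances. Each device can keep the initial value or move to at least one other nonzero value, independently of the other devices.

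A $k$-stage MMTD is a sequence of settings $\mathbf X_j=\operatorname{diag}(x_{j,1},\dots,x_{j,m})$, $j=1,\dots,k$, that agree with $\mathbf X_0$ outside $\mathbb K_D$. Stage $j$ *perturbs* line $l$ if $x_{j,l}\ne x_{0,l}$. Put $\mathbf H_j=\mathbf X_j^{-1}\mathbf A$. The following notions come from [2].

**Definition 1:** The *attack space* of an MMTD is $\operatorname{col}(\mathbf H_0)\cap\dots\cap\operatorname{col}(\mathbf H_k)$, and *DoA* denotes its dimension. A system is *complete* if, with $\mathbb K_D=\mathcal E$, some MMTD has $DoA=0$.

**Definition 2:** A line whose removal disconnects the grid is a *single-line cut*. These lines form the set $\mathbb K_{sc}$, of size $m_{sc}$.

### C. Related Work

Both graph conditions appeared before MMTD. Li *et al.* [3] obtained a spanning tree condition for detecting attacks on buses or super-buses of degree greater than one. Zhang *et al.* [4] studied the attack space of one-stage MTD and showed that a bus attached by one line cannot be protected. Attacks on single-line cuts, which need no knowledge of the line parameters, were studied in [5]. Liu and Wu [6] gave graph conditions under which a one-stage MTD has a composite matrix of maximum rank. Further work, including the coordination of consecutive perturbations, is surveyed in [7].

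More recently, Sun *et al.* [8] showed that an attack in $\operatorname{col}(\mathbf H_0)$ remains stealthy if it vanishes on the perturbed lines, and that a spanning tree deployment excludes attacks of that form. The multi-stage theorem must exclude all other attacks as well.

The closest work is [2], which contains the only earlier proof of that theorem known to us. Our numbering and comparisons refer to its arXiv version. We borrow its schedule of perturbing one line per stage, and identity (2) below is the counterpart for angle differences of its subtraction of circuit basis matrices. The two kinds of surviving attack are those of [5] and [8]. Lemma 1 is textbook material on incidence matrices. What we add is the direct argument that joins these ingredients.

## III. Basic Idea of the Proof

Consider a triangle formed by lines 1, 2 and 3, with a fourth bus attached by line 4. All reactances equal 1, so an attack $\mathbf a=\mathbf H_0\mathbf c$ lists the differences of the false angles $\mathbf c$ across the lines.

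Suppose that $x_1$ is raised to 1.1. To explain the same attack, the angle difference across line 1 must change by $0.1a_1$ while every other difference stays fixed. But lines 2 and 3 already determine the difference between the ends of line 1. The attack therefore survives only if $a_1=0$.

Suppose instead that $x_4$ is raised to 1.1. The required change $0.1a_4$ is absorbed by moving the angle of the fourth bus, so every attack survives.

Thus, perturbing a line tests whether the attack vanishes on it, unless the line is a single-line cut. The next section shows that no MMTD can detect more than these tests do.

## IV. Detection Capability of MMTD

This section first finds the minimum attack space. The statements of [2] then follow in their original order.

### A. The Minimum Attack Space

**Lemma 1:**

(a) For any line set $\mathbb K$, the vectors $\mathbf c$ with $(\mathbf{Ac})_l=0$ for all $l\in\mathbb K$ form a space of dimension $\kappa(\mathbb K)-1$. In particular, $\mathbf A$ is injective.

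(b) $\mathbf e_l\in\operatorname{col}(\mathbf A)$ if and only if $l$ is a single-line cut.

*Proof:* (a) The condition says that $\mathbf c$ is constant on each component of $(\mathcal V,\mathbb K)$. The constant is $0$ on the component of the reference bus and free on the others.

(b) The equation $\mathbf{Ac}=\mathbf e_l$ asks for angles that are constant on each component of $(\mathcal V,\mathcal E\setminus\{l\})$ and differ by 1 across $l$. Such angles exist exactly when the ends of $l$ lie in different components. ∎

**Theorem 1:** In the model of Section II, let $\mathbb K_D$ be any deployment, and put

$$\mathbb P=\mathbb K_D\setminus\mathbb K_{sc},\qquad \mathcal W=\{\mathbf a\in\operatorname{col}(\mathbf H_0): a_l=0\text{ for all }l\in\mathbb P\}.$$

The attack space of every MMTD contains $\mathcal W$. It equals $\mathcal W$ when the lines of $\mathbb P$ are perturbed one per stage, by any admissible nonzero amounts. Consequently,

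$$\min DoA=\kappa(\mathbb P)-1.$$

*Proof:* Let $\mathbf a\in\operatorname{col}(\mathbf H_0)$, so that $\mathbf X_0\mathbf a\in\operatorname{col}(\mathbf A)$. By (1), $\mathbf a$ passes stage $j$ if and only if the vector

$$\mathbf X_j\mathbf a-\mathbf X_0\mathbf a=\sum_{l\in\mathbb K_D}(x_{j,l}-x_{0,l})\,a_l\,\mathbf e_l\tag{2}$$

lies in $\operatorname{col}(\mathbf A)$.

If $\mathbf a\in\mathcal W$, only single-line cuts contribute to the sum, so $\mathbf a$ passes every possible stage by Lemma 1(b).

If stage $j$ perturbs only the line $l\in\mathbb P$, the sum is a nonzero multiple of $a_l\mathbf e_l$. By Lemma 1(b), $\mathbf a$ passes that stage only if $a_l=0$. Doing this for each $l\in\mathbb P$ leaves exactly $\mathcal W$.

Finally, $\mathbf H_0$ is injective, and $\mathbf H_0\mathbf c$ has the same zero entries as $\mathbf{Ac}$. Hence $\dim\mathcal W=\kappa(\mathbb P)-1$ by Lemma 1(a). ∎

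It remains to express this count in the terms of [2]. Deleting a single-line cut from any subgraph that contains it separates its two ends and so adds one component. Therefore, for every line set $\mathbb K$,

$$\kappa(\mathbb K\setminus\mathbb K_{sc})=\kappa(\mathbb K)+|\mathbb K\cap\mathbb K_{sc}|.\tag{3}$$

### B. Supremum under Full Deployment

**Corollary 1** ([2, Theorem 1 and Corollary 1])**:** If $\mathbb K_D=\mathcal E$, then $\min DoA=m_{sc}$. Hence the complete systems are exactly those without single-line cuts.

*Proof:* Apply Theorem 1 and (3) with $\mathbb K=\mathcal E$. ∎

### C. Deployment Condition for Reaching the Supremum

**Corollary 2** ([2, Theorem 2 and Corollary 2])**:** A deployment can reach $DoA=m_{sc}$ if and only if $\mathbb K_D\supseteq\mathbb T\setminus\mathbb K_{sc}$ for some spanning tree $\mathbb T$. In particular, in a complete system, some MMTD detects every nonzero attack if and only if $\mathbb K_D$ contains a spanning tree.

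*Proof:* Theorem 1 and (3) with $\mathbb K=\mathbb K_D\cup\mathbb K_{sc}$ give

$$\min DoA=m_{sc}+\kappa(\mathbb K_D\cup\mathbb K_{sc})-1.$$

This equals $m_{sc}$ exactly when $\mathbb K_D\cup\mathbb K_{sc}$ connects all buses, that is, contains a spanning tree. ∎

### D. Supremum under Incomplete Deployment

Let $m_D=n+1-\kappa(\mathbb K_D)$ be the size of a maximal forest in $\mathbb K_D$. Let $m_{sc\_D}=|\mathbb K_D\cap\mathbb K_{sc}|$, which is also the number of single-line cuts in any such forest.

**Corollary 3** ([2, Corollaries 3 and 4])**:** For every deployment,

$$\min DoA=n-m_D+m_{sc\_D}.$$

This value can be reached by perturbing $m_D-m_{sc\_D}$ lines, one per stage, and cannot be reached with fewer lines.

*Proof:* The formula follows from Theorem 1 and (3) with $\mathbb K=\mathbb K_D$. A maximal forest in $\mathbb P$ has $n+1-\kappa(\mathbb P)=m_D-m_{sc\_D}$ lines and the same components as $\mathbb P$. Theorem 1, applied to this forest, gives the same *DoA*. Any $q$ lines leave at least $n+1-q$ components, so perturbing only those lines gives $DoA\ge n-q$. ∎

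In [2], these values are written as ranks of a matrix $\mathbf L$ with $m$ columns. That matrix stacks blocks whose kernels are the spaces $\operatorname{col}(\mathbf H_j)$, so $\operatorname{rank}(\mathbf L)=m-DoA$. Corollaries 1 and 3 thus give the maximum ranks $m-m_{sc}$ and $m-n+m_D-m_{sc\_D}$ stated there.

## V. Implementation of MMTD

The proof of the results of [2] is now complete. This supplementary section applies (2) to the problem of minimizing the number of stages, for which [2, Section V-B] proposes a greedy heuristic.

### A. Detection Capability with a Given Number of Stages

**Definition 3:** A line set $\mathbb S$, possibly empty, is *removable* if $(\mathcal V,\mathcal E\setminus\mathbb S)$ is connected. Let $f_k$ be the largest size of a forest in $\mathbb K_D$ that is a union of $k$ removable sets.

By Lemma 1(a), $\mathbb S$ is removable exactly when no nonzero vector of $\operatorname{col}(\mathbf A)$ is supported in $\mathbb S$. The lower bound below uses the classical determinant technique that relates matrix ranks to matroid intersection and union; see [9].

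**Theorem 2:** In the model of Section II, for any deployment and any $k\ge1$, the minimum *DoA* over all $k$-stage MMTDs is $n-f_k$.

*Proof:* (Attainability): Let $\mathbb F=\mathbb S_1\cup\dots\cup\mathbb S_k$ be a forest attaining $f_k$, and let stage $j$ perturb exactly the lines of $\mathbb S_j$. The vector (2) is supported in the removable set $\mathbb S_j$. It therefore lies in $\operatorname{col}(\mathbf A)$ exactly when it is zero, that is, when $\mathbf a$ vanishes on $\mathbb S_j$. By Lemma 1(a), $DoA=\kappa(\mathbb F)-1=n-f_k$.

(Lower bound): Take any $k$-stage MMTD. Choose a matrix $\mathbf N$ with kernel $\operatorname{col}(\mathbf A)$, and put $\mathbf D_j=(\mathbf X_j-\mathbf X_0)\mathbf X_0^{-1}$. Let $\mathbf M$ have the row blocks $\mathbf{ND}_1,\dots,\mathbf{ND}_k$. By (2), the attack $\mathbf H_0\mathbf c$ passes all stages exactly when $\mathbf{MAc}=\mathbf 0$. Thus $DoA=n-r$ with $r=\operatorname{rank}(\mathbf{MA})$. We must show that $r\le f_k$, and may assume $r>0$.

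Apply the Cauchy–Binet formula to a nonzero $r\times r$ minor of $\mathbf{MA}$. It yields a set $\mathbb F$ of $r$ lines such that $\mathbf A$ has a nonzero minor on the rows $\mathbb F$ and $\mathbf M$ has a nonzero minor on the columns $\mathbb F$. The rows of $\mathbf A$ along a cycle are dependent, so $\mathbb F$ is a forest.

The Laplace expansion of the minor of $\mathbf M$ along its row blocks has a nonzero term. This term partitions $\mathbb F$ into sets $\mathbb S_1,\dots,\mathbb S_k$ such that the columns $\mathbb S_j$ of $\mathbf{ND}_j$ are independent. Since $\mathbf D_j$ is diagonal and vanishes outside $\mathbb K_D$, we have $\mathbb S_j\subseteq\mathbb K_D$, and the columns $\mathbb S_j$ of $\mathbf N$ are independent. No nonzero vector of $\ker(\mathbf N)=\operatorname{col}(\mathbf A)$ is then supported in $\mathbb S_j$, so $\mathbb S_j$ is removable. Hence $r\le f_k$. ∎

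### B. Finding a Shortest Schedule

We use two standard results for matroids with polynomial-time independence tests [10, Chapters 41 and 42]:

1) *Matroid union* (Edmonds, Nash-Williams). The unions of $k$ independent sets of a matroid are the independent sets of another matroid. Membership can be tested, and a decomposition found, in time polynomial in $k$ and the number of elements.

2) *Matroid intersection* (Edmonds). A largest common independent set of two matroids can be found in polynomial time.

**Corollary 4:** In the model of Section II, for any deployment, an MMTD that reaches the minimum *DoA* in the fewest stages can be found in time polynomial in $m$.

*Proof:* If $\mathbb P$ is empty, no stage is needed. Otherwise, Theorems 1 and 2 show that the fewest stages is the least $k\ge1$ with $f_k=n+1-\kappa(\mathbb P)$. By Corollary 3, this $k$ is at most $n$.

The forests are the independent sets of the graphic matroid, and the removable sets are those of its dual. Restrict both matroids to $\mathbb K_D$. For each $k\le n$, the two results above compute $f_k$ together with sets $\mathbb S_1,\dots,\mathbb S_k$ attaining it. For the least suitable $k$, perturb $\mathbb S_j$ at stage $j$. ∎

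## VI. Conclusion and Future Work

The detection supremum of MMTD follows from one observation: the angle difference across a line can be changed on its own exactly when that line is a single-line cut. Combined with (2), this gives the minimum attack space, and the topology and deployment conditions of Wang *et al.* follow by counting components. The same identity, together with standard matroid algorithms, gives a shortest schedule.

Like the theorems of [2], these results concern noiseless DC line measurements and an attack that does not change between stages. Under noise, detection also depends on the sizes of the perturbations. Choosing among the shortest schedules in that setting is a natural next question.

## References

[1] Y. Liu, P. Ning, and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," *ACM Trans. Inf. Syst. Secur.*, vol. 14, no. 1, Art. 13, 2011.

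[2] J. Wang, J. Tian, Y. Liu, X. Guan, D. Yang, and T. Liu, "Multi-stage moving target defense: A security-enhanced D-FACTS implementation approach," arXiv:2206.01051, 2022.

[3] B. Li, G. Xiao, R. Lu, R. Deng, and H. Bao, "On feasibility and limitations of detecting false data injection attacks on power grid state estimation using D-FACTS devices," *IEEE Trans. Ind. Informat.*, vol. 16, no. 2, pp. 854–864, 2020.

[4] Z. Zhang, R. Deng, D. K. Y. Yau, P. Cheng, and J. Chen, "Analysis of moving target defense against false data injection attacks on power grid," *IEEE Trans. Inf. Forensics Security*, vol. 15, pp. 2320–2335, 2020.

[5] Z. Zhang, R. Deng, D. K. Y. Yau, and P. Cheng, "Zero-parameter-information data integrity attacks and countermeasures in IoT-based smart grid," *IEEE Internet Things J.*, vol. 8, no. 8, pp. 6608–6623, 2021.

[6] B. Liu and H. Wu, "Optimal D-FACTS placement in moving target defense against false data injection attacks," *IEEE Trans. Smart Grid*, vol. 11, no. 5, pp. 4345–4357, 2020.

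[7] S. Lakshminarayana, Y. Chen, C. Konstantinou, D. Mashima, and A. K. Srivastava, "Survey of moving target defense in power grids: Design principles, tradeoffs, and future directions," arXiv:2409.18317, 2024.

[8] K. Sun, I. Esnaola, and H. V. Poor, "Stealth attacks against moving target defense for smart grid," arXiv:2411.16024, 2024.

[9] K. Murota, *Matrices and Matroids for Systems Analysis*. Berlin: Springer, 2000.

[10] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Berlin: Springer, 2003.
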